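# A short proof of Li's theorems on Meinardus' examples for the conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the conjugate gradient (CG) method start from $x_0=0$ on a positive definite system $Ax=b$ of order $N$ with condition number $\kappa>1$. In exact arithmetic its $k$th relative residual, in the $A^{-1}$-norm, is at most
$$2\left[\Delta^k+\Delta^{-k}\right]^{-1},\qquad \Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
We give short, self-contained proofs of the two main theorems of R.-C. Li (*Math. Comp.* 77 (2008), 335–352) on the sharpness of this bound:

1. the closed formula for the residuals on Meinardus' examples, which places them within a factor $\sqrt2$ of the bound for all $1\le k\le N-1$;
2. the description of all systems that attain the bound at a given step $1\le k\le N-1$.

Both proofs rest on the normal equations and a single sum of roots of unity.

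## 1. Introduction

Let $A$ be an $N\times N$ Hermitian positive definite matrix and let $b\ne0$. We consider the conjugate gradient method [5] in exact arithmetic with $x_0=0$. The only property of the method needed here is that its $k$th iterate $x_k$ lies in $\mathcal K_k=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}$ and that $r_k=b-Ax_k$ satisfies
$$\|r_k\|_{A^{-1}}=\min_{x\in\mathcal K_k}\|b-Ax\|_{A^{-1}},\qquad \|v\|_{A^{-1}}=\sqrt{v^*A^{-1}v}. \tag{1.1}$$
If $\kappa=\|A\|_2\|A^{-1}\|_2>1$, the classical convergence estimate reads
$$\frac{\|r_k\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}\le 2\left[\Delta^k+\Delta^{-k}\right]^{-1},\qquad \Delta=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{1.2}$$

Meinardus [10] found systems with equality in (1.2) at $k=N-1$. Kaniel [7] showed that equality at step $k$ forces $r_{k+1}=0$. For a prescribed spectrum, worst-case right-hand sides were obtained by Greenbaum [4]; see also Liesen and Tichý [9]. Li [8] then determined the residual norms on Meinardus' examples at every step, and identified all cases of equality in (1.2).

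A related line of work belongs to statistics. Up to scaling, the nodes and weights of Meinardus' example form the optimal extrapolation design of Hoel and Levine [6] (see also [1]). The quantity $\rho_k^2$ in Theorem 2.1 below is the efficiency of that design when the regression polynomial has degree $k$. Dette and Wong [3] found its symmetry under $k\mapsto N-1-k$ in 1996. We know their paper only from its abstract, and it may well contain an equivalent of Li's formula. Our contribution concerns the proofs only.

Li's derivation of the formula uses five lemmas. It factors a rectangular Vandermonde matrix, computes two Gram matrices, passes to a Schur complement, solves a tridiagonal system through a difference equation, and evaluates $\|r_0\|_{A^{-1}}$ with Chebyshev polynomials of the second kind. Three more lemmas precede his proof of the characterization.

We replace these computations by one observation. Put $n=N-1$. At the extreme points of the Chebyshev polynomial $T_n$, the values of $T_k$ are those of $T_{n-k}$ with alternating signs. The inner product of $T_k$ with a polynomial of degree at most $k$ is therefore a weighted alternating sum of values of a polynomial of degree at most $n$. With Meinardus' weights, such a sum depends only on the value of that polynomial at one point. This gives the minimizer and the minimum in (1.1) at once, for all $k\le n$.

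Section 2 recalls the examples and states the two theorems. They are proved in Sections 3 and 4, and Section 5 contains closing comments.

**Notation.** $\mathbb P_k$ is the space of real polynomials of degree at most $k$, and $\Pi_k=\{p\in\mathbb P_k: p(0)=1\}$. The $i$th entry of a vector $g$ is $g_i$, the star denotes conjugate transposition, and $\iota=\sqrt{-1}$.

## 2. Meinardus' examples and main results

The Chebyshev polynomial $T_m$ has degree $m$ and satisfies
$$T_m\!\left(\frac{u+u^{-1}}2\right)=\frac{u^m+u^{-m}}2 \qquad (u\neq0).$$
In particular $T_m(\cos\vartheta)=\cos m\vartheta$. Given $0<\alpha<\beta$, let $\kappa=\beta/\alpha$, take $\Delta$ from (1.2), and set
$$C_m(z)=T_m\!\left(\frac{\beta+\alpha-2z}{\beta-\alpha}\right)\quad(m\ge0),\qquad c_m=\frac{\Delta^m+\Delta^{-m}}2\quad(m\in\mathbb Z).$$
Since $(\beta+\alpha)/(\beta-\alpha)=(\Delta+\Delta^{-1})/2$, we have $C_m(0)=c_m$. Thus $C_k/c_k\in\Pi_k$, and the bound in (1.2) equals $1/c_k$.

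For $m\ge1$ and $0\le j\le m$ define
$$z_{jm}=\frac{\beta+\alpha}2-\frac{\beta-\alpha}2\cos\frac{j\pi}m,\qquad 
w_{jm}=\begin{cases}1,& j\in\{0,m\},\\ 2,&0<j<m.\end{cases} \tag{2.1}$$
Then $\alpha=z_{0m}<\dots<z_{mm}=\beta$ and $C_k(z_{jm})=\cos(kj\pi/m)$. On $[\alpha,\beta]$ we have $|C_m|\le1$, with equality exactly at the nodes $z_{jm}$.

Every positive definite system can be written as
$$A=Q\Lambda Q^*,\qquad b=Q\Lambda^{1/2}g,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N), \tag{2.2}$$
with $Q$ unitary, $0<\lambda_1\le\dots\le\lambda_N$, and all $g_i\ge0$. Indeed, diagonalize $A$ and absorb the phases of the entries of $Q^*b$ into the columns of $Q$.

A *Meinardus example* of order $N=n+1\ge2$ is a system (2.2) with any unitary $Q$ and
$$\lambda_{j+1}=z_{jn},\qquad g_{j+1}=\sqrt{w_{jn}/z_{jn}},\qquad 0\le j\le n. \tag{2.3}$$
The nodes are listed in the opposite order in [8], which only permutes the columns of $Q$.

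**Theorem 2.1** (Li [8, Theorem 2.1]). *Let $0<\alpha<\beta$, and let $A$ and $b$ be given by (2.2) and (2.3). For $0\le k\le n$,*
$$\frac{\|r_k\|_{A^{-1}}}{\|r_0\|_{A^{-1}}}=\rho_k\cdot2\left[\Delta^k+\Delta^{-k}\right]^{-1}, \tag{2.4}$$
*where $\rho_k>0$ and*
$$\frac12<\frac12\left(1+\frac{2\Delta^n}{\Delta^{2n}+1}\right)\le\rho_k^2=\frac12\left(1+\frac{\Delta^{2k}+\Delta^{2(n-k)}}{\Delta^{2n}+1}\right)\le1. \tag{2.5}$$

*Remark 2.1.* The proof gives, for $0\le k\le n$,
$$r_k=\frac{C_k(A)\,b}{c_k},\qquad \rho_k^2=\frac{c_kc_{n-k}}{c_n}=\frac12\left(1+\frac{c_{n-2k}}{c_n}\right).$$

1. The first formula says that, on these examples, CG coincides with the Chebyshev iteration through step $n$.
2. The second shows that $\rho_k$ is a strictly increasing function of $|n-2k|$. Hence $\rho_k=\rho_{n-k}$, and $\rho_k=1$ only for $k\in\{0,n\}$. The smallest value is $\rho_{\lfloor n/2\rfloor}$, which tends to $1/\sqrt2$ as $n\to\infty$ with $\kappa$ fixed.

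The second theorem concerns arbitrary systems. The condition $\kappa>1$, implicit in [8], is needed for $\Delta$ to be defined.

**Theorem 2.2** (Li [8, Theorem 2.2 and Remark 2.2]). *Let $Ax=b\ne0$ be a positive definite system of order $N$ with $\kappa>1$, written in the form (2.2), and let $1\le k<N$. Take $\alpha=\lambda_1$ and $\beta=\lambda_N$ in (2.1). Equality holds in (1.2) at step $k$ if and only if both of the following hold.*

1. *Every $\lambda_i$ with $g_i>0$ is one of $z_{0k},\dots,z_{kk}$.*
2. *There is a $\mu>0$ such that*
$$\Big(\sum_{i:\,\lambda_i=z_{jk}}g_i^2\Big)^{1/2}=\mu\sqrt{w_{jk}/z_{jk}}\qquad\text{for }0\le j\le k.$$

*In that case, moreover:*

3. *$\{\lambda_i:g_i>0\}=\{z_{0k},\dots,z_{kk}\}$. In particular, $\sum_{\lambda_i=\lambda_1}g_i^2>0$ and $\sum_{\lambda_i=\lambda_N}g_i^2>0$.*
4. *(Kaniel [7]) $r_{k+1}=0$.*

## 3. Proof of Theorem 2.1

We start from the usual polynomial form of (1.1), valid for any system (2.2). The vectors $b-Ax$ with $x\in\mathcal K_k$ are the vectors $p(A)b$ with $\deg p\le k$ and $p(0)=1$, and
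$$\|p(A)b\|_{A^{-1}}^2=\sum_i g_i^2|p(\lambda_i)|^2.$$
Dropping the imaginary parts of the coefficients of $p$ cannot increase this sum. Hence
$$\|r_k\|_{A^{-1}}^2=\min_{p\in\Pi_k}\langle p,p\rangle,\qquad\text{where}\quad \langle p,q\rangle=\sum_{i=1}^N g_i^2\,p(\lambda_i)q(\lambda_i). \tag{3.1}$$
This is a least squares problem on the affine space $\Pi_k$. So $q\in\Pi_k$ is a minimizer if and only if it satisfies the normal equations
$$\langle q,p-q\rangle=0\qquad\text{for all }p\in\Pi_k, \tag{3.2}$$
and then $r_k=q(A)b$.

In the rest of this section write $z_j=z_{jn}$ and $w_j=w_{jn}$. From $\cos(j\pi-\vartheta)=(-1)^j\cos\vartheta$ we get
$$C_k(z_j)=(-1)^jC_{n-k}(z_j),\qquad 0\le j,k\le n. \tag{3.3}$$

The following lemma is classical. It amounts to the barycentric interpolation formula at Chebyshev points (Salzer [11]), and we include its proof.

**Lemma 3.1.** *Let $n\ge1$ and $\sigma=\sum_{j=0}^n(-1)^jw_j/z_j$. Then*
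$$\sum_{j=0}^n(-1)^jw_j\,h(z_j)=0\qquad\text{for } h\in\mathbb P_{n-1}, \tag{3.4}$$
$$\sum_{j=0}^n(-1)^j\frac{w_j}{z_j}\,f(z_j)=\sigma f(0)\qquad\text{for } f\in\mathbb P_n. \tag{3.5}$$

*Proof.* It suffices to check (3.4) on the basis $h=C_{n-m}$, $1\le m\le n$. By (3.3), the sum is then
$$\sum_{j=0}^nw_j\cos\frac{mj\pi}n=\sum_{j=1-n}^{n}\zeta^j=0,\qquad \zeta=e^{\iota m\pi/n},$$
because $\zeta^{2n}=1$ and $\zeta\ne1$. For (3.5), apply (3.4) to $h(z)=(f(z)-f(0))/z$. $\square$

*Proof of Theorem 2.1.* Let $p\in\Pi_k$. The product $C_{n-k}\,p$ lies in $\mathbb P_n$, so (2.3), (3.3) and (3.5) give
$$\langle C_k,p\rangle=\sum_{j=0}^n(-1)^j\frac{w_j}{z_j}\,C_{n-k}(z_j)\,p(z_j)=\sigma c_{n-k}. \tag{3.6}$$
The right-hand side does not depend on $p$. Therefore $q=C_k/c_k$ satisfies (3.2), and
$$\|r_k\|_{A^{-1}}^2=\langle q,q\rangle=\sigma\,\frac{c_{n-k}}{c_k}.$$
Dividing by the case $k=0$, namely $0<\|r_0\|_{A^{-1}}^2=\sigma c_n$, we obtain (2.4) with
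$$\rho_k^2=\frac{c_kc_{n-k}}{c_n}=\frac12\left(1+\frac{c_{n-2k}}{c_n}\right).$$
Multiplying the numerator and denominator of $c_{n-2k}/c_n$ by $2\Delta^n$ gives the equality in (2.5). The inequalities there follow from $0<1\le c_{n-2k}\le c_n$. $\square$

## 4. Proof of Theorem 2.2

As in [8], we locate the eigenvalues by comparison with the Chebyshev polynomial. The weights will then come directly from the normal equations.

Write now $z_j=z_{jk}$, $w_j=w_{jk}$ and $q=C_k/c_k$. By (3.1), and since $|C_k|\le1$ on $[\alpha,\beta]$,
$$\|r_k\|_{A^{-1}}^2\le\langle q,q\rangle\le c_k^{-2}\sum_{i=1}^N g_i^2=c_k^{-2}\,\|r_0\|_{A^{-1}}^2. \tag{4.1}$$
This proves (1.2), and shows that the bound is attained exactly when both inequalities in (4.1) are equalities. The second is an equality if and only if $|C_k(\lambda_i)|=1$ whenever $g_i>0$. That is item 1.

Assume item 1, and put $m_j=\sum_{i:\,\lambda_i=z_j}g_i^2$. The differences $p-q$ with $p\in\Pi_k$ are the polynomials $zh(z)$ with $h\in\mathbb P_{k-1}$, and $C_k(z_j)=(-1)^j$. By (3.2), the first inequality in (4.1) is therefore an equality if and only if
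$$\sum_{j=0}^k(-1)^jm_jz_j\,h(z_j)=0\qquad\text{for all }h\in\mathbb P_{k-1}. \tag{4.2}$$

Item 2 says that $m_jz_j=\mu^2w_j$ for all $j$. It implies (4.2) by (3.4) with $n=k$.

Conversely, assume (4.2) and set $\mu=\sqrt{m_0z_0}$. Subtracting $\mu^2$ times (3.4), again with $n=k$, removes the term $j=0$ and leaves
$$\sum_{j=1}^k(-1)^j\left(m_jz_j-\mu^2w_j\right)h(z_j)=0\qquad\text{for all }h\in\mathbb P_{k-1}.$$
The values of $h$ at the $k$ points $z_1,\dots,z_k$ can be chosen freely, so $m_jz_j=\mu^2w_j$ for all $j$. Since $b\neq0$, we have $\mu>0$. This is item 2, and the equivalence is proved.

By item 2 every $m_j$ is positive, which together with item 1 gives item 3. Finally, $\prod_{j=0}^k(1-z/z_j)$ belongs to $\Pi_{k+1}$ and vanishes at every $\lambda_i$ with $g_i>0$. Item 4 now follows from (3.1). $\square$

## 5. Concluding remarks

Apart from the least squares property of CG, two facts produce Li's formula:

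1. the reflection (3.3), which exchanges the degrees $k$ and $n-k$ at the nodes;
2. the identity (3.5), by which Meinardus' weights, taken with alternating signs, evaluate every polynomial of degree at most $n$ at the origin, up to the factor $\sigma$.

They combine in the single line (3.6). The factor $\sigma$ cancels and never has to be computed. The form (3.4) of the same identity settles the equality case of (1.2).

The reflection also accounts for the symmetry $\rho_k=\rho_{n-k}$ noted in [3] and [8]. It is an elementary instance of the reversal of degrees for orthogonal polynomials on a finite set, studied by de Boor and Saff [2].
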